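# Locally Monotonic Regression of Images: NP-Hardness, and Linear-Time Approximation with a Constant-Factor Loss of Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call an image lomo-α if it is monotonic on every row or column segment of length at most α. We show that its exact Euclidean lomo-α regression is NP-hard to compute for every α ≥ 3, and that the problem becomes tractable if a constant factor in the degree and a factor 1+ε in the error are given up. For fixed ε > 0, β ≥ 3 and α ≥ 49(β−1), linearly many operations turn any real-valued image into a lomo-β image whose error is at most 1+ε times that of the lomo-α regression. The main step bounds the distance to the lomo-β images by the local violations of degree α, independently of the size and contrast of the image. No such bound exists when β ≤ α < 2(β−1).

## I. INTRODUCTION

Locally monotonic (lomo) regression, introduced by Restrepo and Bovik (1), replaces a signal with a closest signal that is monotonic on all short segments. It removes oscillations while allowing sharp edges. In one dimension, de la Vega and Restrepo (2) proved that only segments shorter than 2(α−1) need to be flatted, and derived a polynomial algorithm for α = 3. Sidiropoulos (3) gave a Viterbi algorithm for finite alphabets.

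The paper (2) closes by stressing real-valued data and by naming contrast-preserving image processing as an application. For images, Acton and Bovik (4) used iterative optimization, Restrepo and Acton (5) used Viterbi-type algorithms in the binary case, and Acton (6) used diffusion. To our knowledge, neither a hardness proof nor a polynomial algorithm with a bounded error ratio has been given, even with a loss of degree. The difficulty is that a thin diagonal ridge can tie together pixels that are arbitrarily far apart, so the locality found in (2) is lost.

We show that locality returns when the degree is lowered by a factor of 49 (Theorem 1). This gives a linear-time approximation scheme with the same loss of degree (Theorem 2), whereas exact regression is NP-hard (Theorem 3). The closest precedent for Theorem 1 is the one-dimensional error bound for the LULU filters in terms of a modulus of nonmonotonicity; see Anguelov (7). Those filters preserve order, and we show that no order-preserving filter can play their role for images.

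## II. BASIC RESULTS

An image is a real function on a rectangle of $N$ pixels in $\mathbf Z^2$. Distances between pixels are taken in the maximum norm. For images, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_M$ is its restriction to a set $M$. Running times count arithmetic operations and comparisons.

A *segment* is a set of consecutive pixels of a row or column. An image is *lomo-α* if it is monotonic on each segment of length at most α. Several images are *jointly lomo-α* if, on each such segment, they are all nondecreasing or all nonincreasing. We write $d_\alpha(x)$ for the distance from $x$ to the closed set of lomo-α images. An image attaining this distance is a *regression* of $x$.

The *defect* $\delta_\alpha x(p)$ is the largest distance from $x(p)$ to an interval with endpoints $x(q)$ and $x(q')$, where $p$ lies between $q$ and $q'$, inclusively, in a segment of length at most α. Thus $x$ is lomo-α exactly when $\delta_\alpha x=0$.

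Suppose that $z$ is lomo-α and that $M$ contains every segment of length at most α on which $x$ is not monotonic. Let $g=|x-z|$ on $M$ and $g=0$ elsewhere. Then $\delta_\alpha x(p)\le g(p)+\max_q g(q)$, where $q$ ranges over the fewer than $4\alpha$ pixels that share a segment of length at most α with $p$. Hence

$$\|\delta_\alpha x\|\le 3\sqrt\alpha\,\|x-z\|_M. \tag{$*$}$$

Given an integer $K\ge2$, cut the rectangle into $K\times K$ *squares*, truncated at the border. A *block* is a row or column of a square. For an image $w$ and adjacent pixels $p,q$, draw an *arrow* $p\to q$ in either of the following cases, where the blocks are taken along the line through $p$ and $q$:

- $p$ and $q$ lie in one block, on which $w$ is nondecreasing in the direction from $p$ to $q$;
- they lie in different blocks, on whose union $w$ is nondecreasing in that direction and not constant.

A *level path* is a directed path on which $w$ is constant.

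**Lemma 1:**

If $w$ is lomo-$7K$, a level path meets at most seven columns of squares and at most seven rows of squares. In particular, its diameter is less than $7K$.

**Proof:**

Otherwise, take a shortest subpath that meets eight columns or eight rows of squares. By symmetry, assume that it meets eight columns, called slabs $0,\dots,7$ from left to right, and at most seven rows. Only its first pixel is in slab 0, and only its last pixel is in slab 7. Let $t$ be its level.

Let $W$ be the rectangle formed by the pixel columns that the path visits, within the rows of squares that it meets. Its sides are at most $7K$, so $w$ is monotonic on every row and column of $W$. This is our only use of the hypothesis. Call a pixel column of $W$ *rising* if $w$ is nondecreasing upward on it.

A *crossing of gate $k$* is a step of the path from slab $k-1$ to slab $k$. By the definition of the arrows, a crossing in row $j$ is of at least one of two kinds:

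- *high*: $w>t$ at the last pixel of row $j$ in slab $k$, and hence in that row of $W$ from there to the right;
- *low*: $w<t$ at the first pixel of row $j$ in slab $k-1$, and hence in that row of $W$ from there to the left.

Let $j_k$ be the height of the last crossing of gate $k$. After this crossing the path stays in the slabs $\ge k$. We need two facts.

(a) *Suppose that a crossing of gate $k\le6$ at height $j$ is high, and that all columns visited afterward are rising. Then $j_{k+1}<j$, and the path never steps down after the last crossing of gate $k+1$.*

In a rising column, no arrow leads down from one square to another. So the path never enters a row of squares lower than the one containing row $j$. From the last column of slab $k$ onward, it must also stay below row $j$, where $w>t$. Thus $j_{k+1}<j$, and each vertical block visited after the last crossing of gate $k+1$ contains both the value $t$ and a larger value. Such a block has no downward arrows.

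(b) *If a crossing of gate $k\ge2$ at height $j$ is low and the first column of slab $k-1$ is rising, then $j_{k-1}>j$.*

Indeed, $w<t$ in that column at all heights $\le j$.

We also use a duality: negate $w$, reverse the path, and rotate the picture by a half turn. This preserves arrows and rising columns, exchanges gates $k$ and $8-k$, and exchanges high and low.

*Case 1: some gate $k$ has a high crossing, in row $j$, and some gate $m\ge k+2$ has a low crossing, in row $j'$.*

Let γ be the last column of slab $k$. Then $w>t$ in row $j$ from γ to the right, and $w<t$ in row $j'$ from γ to the left. Reflect vertically if necessary so that $j>j'$. The path meets γ only strictly between these two rows. It therefore stays below row $j$ to the right of γ, and above row $j'$ to the left of γ. Consequently all visited columns are rising.

By duality, assume that gate 4 has a high crossing. Then (a) gives $j_5\le j_6\le j_7$. But the last crossing of gate 6 is high or low, which gives $j_7<j_6$ by (a) or $j_5>j_6$ by (b). This is a contradiction.

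*Case 2: there is no such pair of crossings.*

This condition is self-dual, so again assume that gate 4 has a high crossing. Then gate 6 has no low crossing. If the last crossing of gate 5 is not high, it is low, and gates 1, 2, 3 have no high crossings. In that event we pass to the dual picture, in which gate 3 has a high crossing and gates 5, 6, 7 have no low crossings.

In either event, gate 3 or gate 4 has a high crossing in some row $j$, and the last crossings of gates 5 and 6 are high. After the last crossing of gate 5 the path cannot meet row $j$. Reflect so that it stays below that row. All columns visited from then on are rising. Now (a) gives $j_6\le j_7$ when applied to gate 5, and $j_7<j_6$ when applied to gate 6, a contradiction. ∎

The next lemma glues two images along a line without leaving the interval between them. This keeps the cost independent of the contrast of any edges that cross the line.

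**Lemma 2:**

Let $F$ be a jointly lomo-$7K$ family of at most four images on a rectangle, and let $u,v\in F$. Let a horizontal or vertical line divide the rectangle into parts $P$ and $Q$. Let $h$ be a positive integer and $r=7Kh$.

Suppose that for each pixel $p$ there is a number η with the following property. On the pixels within distance $r$ of $p$, the members of $F$ differ pointwise by at most η, and each member takes at most $h/4$ values in any interval of length $3\eta$.

Then one can compute in linear time an image $y$ such that:

1. $F\cup\{y\}$ is jointly lomo-$(K+1)$;
2. $\min(u,v)\le y\le\max(u,v)$, and every value of $y$ is a value of $u$ or of $v$;
3. at distance greater than $r$ from the line, $y=u$ on $P$ and $y=v$ on $Q$.

**Proof:**

Draw the arrows of $w=\sum_{f\in F}f$. By joint monotonicity, each member of $F$ is nondecreasing along them. Let $\sigma=u$ on $P$ and $\sigma=v$ on $Q$, and take the usual isotonic upper envelope

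$$y(q)=\max\{\sigma(p):\ \text{a directed path, possibly of length 0, leads from } p \text{ to } q\}.$$

It is computed in linear time by contracting the strongly connected components and scanning in topological order. Property 2 is immediate.

The image $y$ is nondecreasing along arrows. Consider one block, or two consecutive blocks. If $w$ is not constant there, $y$ is monotonic in the same direction as the members of $F$. If $w$ is constant there, so are the members of $F$, while $y$ is constant on each block and hence monotonic. A segment of length at most $K+1$ meets at most two blocks, so property 1 follows.

For property 3, suppose that $q\in Q$ and $y(q)>v(q)$; the other side is symmetric. A path that realizes $y(q)$ must start in $P$. Let $p$ be its last pixel in $P$. Then $u(p)\ge y(q)>v(q)$, so along the path from $p$ to $q$,

$$u(p)-\eta\le v(p)\le v\le v(q)<u(p).$$

As long as this path stays within distance $r$ of $p$, all members of $F$ therefore lie in $[u(p)-2\eta,\,u(p)+\eta]$. So $w$ increases at most $h-1$ times, and this part of the path consists of at most $h$ level paths. By Lemma 1 it stays within distance $h(7K-1)+h-1<r$ of $p$. Hence the path never reaches distance $r$ from $p$, and $p$ is adjacent to the line. ∎

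**Theorem 1:**

There is an absolute constant $C$ with the following property. Let $\beta\ge3$ and $\alpha\ge49(\beta-1)$, and let $D\ge C\alpha$ be a multiple of 4. For every image $x$ there is a lomo-β image $y$ with

$$\|x-y\|\le CD^3\,\|\delta_\alpha x\|,$$

and with $\delta_\alpha y=0$ at all but $C\alpha N/D$ pixels. For fixed α and $D$, it can be computed in $O(N)$ operations. In particular, $d_\beta(x)=O(\alpha^3)\,\|\delta_\alpha x\|$.

**Proof:**

Assume that $\delta_\alpha x\ne0$, since otherwise we take $y=x$. Put $K=\beta-1$, $h=160000$ and $R=\alpha h$, and let $D\ge8R$. Place the lower left pixel at the origin.

The *cell* $(a,b)$ is $[aD,(a+1)D)\times[bD,(b+1)D)$, moved up by $D/2$ when $a$ is odd, so that the cells form a brick pattern. Let $U_{ab}$ be the set of pixels within distance $2D$ of the cell. It has at most $25D^2$ elements. Let $e_{ab}$ be the maximum of $\delta_\alpha x$ on $U_{ab}$, or 0 if this set is empty, and put

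$$T_{ab}=25D^2\max_{a',b'}2^{-|a-a'|-|b-b'|}\,e_{a'b'}>0.$$

These numbers are computed by two sweeps along each index.

*Local quantization.* Sort the values of $x$ on $U_{ab}$ and split them into clusters at the gaps larger than $e_{ab}$. Each cluster has diameter at most $T_{ab}$. Let $c$ be the least value not yet treated. Replace by $c$ all values in the untreated clusters whose minimum is below $c+T_{ab}$, and repeat.

The resulting image $x_{ab}$ on $U_{ab}$ is a nondecreasing function of $x$. It satisfies $x-2T_{ab}\le x_{ab}\le x$, and its distinct values are at least $T_{ab}$ apart. Moreover, $x_{ab}(p)\ne x_{ab}(q)$ implies $|x(p)-x(q)|>e_{ab}$.

Any family of these images is jointly lomo-α on its common domain. To see this, let $w$ be the sum of the family. Suppose that $w(p)>\max(w(q),w(q'))$, with $p$ between $q$ and $q'$ in a segment of length at most α. Then some $x_{ab}$ separates $x(p)$ from the smaller value $\max(x(q),x(q'))$. This gives $\delta_\alpha x(p)>e_{ab}$, which is impossible. Valleys are excluded in the same way, so $w$ is lomo-α. Finally, each member is a nondecreasing function of $w$.

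*First gluing.* Let $S_a$ be the vertical strip formed by the cells $(a,b)$, widened by $D/4$ on each side. Consider the horizontal line between cells $(a,b-1)$ and $(a,b)$; here and below, lines that miss the image are ignored. On the part of $S_a$ within $D/4$ of this line, apply Lemma 2 with $7K$ in place of $K$, and with $u=x_{a,b-1}$ and $v=x_{ab}$. As the other two members of $F$, take the quantized images of the two cells with first index $a\pm1$ that the line bisects. The hypothesis on η is checked below.

Elsewhere in $S_a$, keep $x_{ab}$ in the rows of cell $(a,b)$. Call the result $z_a$. Changes occur only within distance $R$ of the lines, and $R+\alpha\le D/4$. So each segment of length at most α either lies in one gluing rectangle or carries a single quantized image. Thus $z_a$ is lomo-$(7K+1)$.

The lines of $S_a$ and those of $S_{a+1}$ are $D/2$ apart. On a segment of length at most α in the overlap, one of $z_a,z_{a+1}$ is therefore a single quantized image. The other is either a quantized image too, or was glued using a family that contains the first. Hence $z_a$ and $z_{a+1}$ are jointly lomo-$(7K+1)$ on $S_a\cap S_{a+1}$.

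*Second gluing.* Apply Lemma 2, with block length $K$ and $F=\{z_a,z_{a+1}\}$, along the vertical midline of each overlap. Keep $z_a$ on the rest of $S_a$. As before, the resulting image $y$ is lomo-$(K+1)$, that is, lomo-β.

*The hypothesis on η.* Let $p$ lie in cell $(a,b)$ and write $T=T_{ab}$. Within distance $R$ of $p$, the images entering either gluing are built from the 25 images $x_{a'b'}$ with $|a'-a|,|b'-b|\le2$. For these indices, $T/16\le T_{a'b'}\le16T$.

It follows, directly for the first gluing and then by property 2 for the second, that all the entering images lie between $x-32T$ and $x$. Each takes at most $25(96\cdot16+1)<h/4$ values in an interval of length $96T$. So $\eta=32T$ serves.

*The error.* Property 2 also gives $|x-y|\le32T_{ab}$ on cell $(a,b)$. Each pixel belongs to at most 25 of the sets $U_{ab}$, and $\sum_{i,j}4^{-|i|-|j|}$ is finite. Therefore

$$\|x-y\|^2\le 32^2D^2\sum T_{ab}^2=O(D^6)\sum e_{ab}^2=O(D^6)\,\|\delta_\alpha x\|^2 .$$

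Finally, $y$ agrees with a lomo-α image $x_{ab}$ on all segments of length at most α through any pixel farther than $R+\alpha$ from the gluing lines. Only $O(\alpha N/D)$ pixels are not of this kind. ∎

Some loss of degree is unavoidable in Theorem 1. Also, the map $x\mapsto y$ cannot be replaced by a median, stack or other order-preserving filter.

**Proposition 1:**

(i) If $3\le\beta\le\alpha<2(\beta-1)$, the ratio $d_\beta(x)/\|\delta_\alpha x\|$ is unbounded.

(ii) For no α is there an order-preserving map, on images of a given size at least $3\times3$, that fixes the lomo-α images and makes every image lomo-3.

**Proof:**

(i) On an $n\times n$ grid, let $x(i,j)=3i/n$ on the band $0\le i-j\le2\beta-5$, and let $x=-3$ elsewhere. The band has width $2\beta-4\ge\alpha-1$. So the defect is $O(1/n)$ on the band and zero off it, and $\|\delta_\alpha x\|\to0$.

Suppose that $y$ is lomo-β and $\|x-y\|<1$. Consider a row or column that extends past the band on both sides. The maximum of $y$ on it is attained on at least $\beta-1$ consecutive pixels of the band, and these include its two central pixels. Hence $y$ is constant along the staircase $i-j\in\{\beta-3,\beta-2\}$, except near its ends. But $x$ varies there by $3-o(1)$. Thus $d_\beta(x)\ge1$ for large $n$.

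(ii) Put the origin at an interior pixel, and let $x$ be the indicator of $\{i\le-1,\,j\le0\}\cup\{i\ge1,\,j\ge0\}$. It lies above the indicators of these two quadrants. It lies below the indicators of the complements of $\{i\le0,\,j\ge1\}$ and $\{i\ge0,\,j\le-1\}$. All four of these indicators are lomo-α.

The filtered image is therefore at least 1 at $(\pm1,0)$ and at most 0 at $(0,\pm1)$. No value at the origin makes it lomo-3. ∎

## III. AN APPLICATION

We now combine Theorem 1 with the shifting technique of Hochbaum and Maass (8) and Baker (9) to approximate regressions.

**Theorem 2:**

Fix $\varepsilon>0$ and $\beta\ge3$.

(i) Fix $\alpha\ge49(\beta-1)$. For every real-valued image $x$, one can compute in $O(N)$ operations a lomo-β image $y$ with

$$\|x-y\|\le(1+\varepsilon)\,d_\alpha(x),$$

and with $\delta_\alpha y=0$ at all but $\varepsilon N$ pixels.

(ii) Fix $\alpha\ge7(\beta-1)$ and an alphabet $\{0,\dots,L\}$. For every image $x$ over this alphabet, one can compute in $O(N)$ operations a lomo-β image over it whose error is at most $1+\varepsilon$ times that of the best lomo-α image over it.

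**Proof:**

(i) Choose $D$ in Theorem 1 with $C\alpha/D\le\varepsilon$. Let Λ be a large integer and $H=4\alpha\Lambda^2$. For each shift $s=0,\dots,H-1$, perform the following steps.

1. Cut the image into $H\times H$ tiles with offset $(s,s)$. Let $M_s$ consist of the α rows or columns on each side of every cut.
2. Among the images $z$ that are lomo-α on each tile, find a minimizer $x_s$ of $J_s(z)=\|x-z\|^2+\Lambda\|x-z\|_{M_s}^2$.
3. Apply Theorem 1 to $x_s$, obtaining $y_s$.

Output the $y_s$ closest to $x$.

Step 2 is solved tile by tile, using the flatting principle of (1). A small change of the value on a whole level set preserves all order relations. So each value of a minimizer is the weighted mean of $x$ on its level set. It suffices to try all partitions of the tile, which takes constant time.

Let $y^*$ be a lomo-α regression of $x$ and let $d=d_\alpha(x)$. Each pixel lies in $M_s$ for at most $4\alpha$ shifts. Hence some $s$ satisfies $\|x-y^*\|_{M_s}^2\le d^2/\Lambda^2$. For this shift, $J_s(x_s)\le J_s(y^*)\le(1+1/\Lambda)d^2$, so that

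$$\|x-x_s\|\le(1+1/\Lambda)\,d,\qquad \|x_s-y^*\|_{M_s}\le 3d/\sqrt\Lambda .$$

A segment of length at most α on which $x_s$ is not monotonic crosses a cut, and so lies in $M_s$. By $(*)$, $\|\delta_\alpha x_s\|\le9d\sqrt{\alpha/\Lambda}$. Consequently

$$\|x-y_s\|\le\Big(1+\frac1\Lambda+9CD^3\sqrt{\alpha/\Lambda}\Big)d,$$

which is at most $(1+\varepsilon)d$ for large Λ.

(ii) We use the same scheme, enumerating the images over the alphabet in Step 2. Only a substitute for Theorem 1 is needed.

Let $z$ be an image over the alphabet, and draw its arrows with $K=\beta-1$. Call a square *bad* if it comes within distance $7K$ of a pixel with positive defect. Let $\sigma=L$ on the bad squares and $\sigma=z$ elsewhere, and let $y$ be the envelope of σ as in Lemma 2.

If $z$ is monotonic on one block or on two consecutive blocks, so is $y$, as before. If it is not, the blocks lie in bad squares and $y=L$ on them. So $y$ is lomo-β.

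A changed pixel lies in a bad square or is reached by a path from one. After the last bad square, $z$ increases at most $L$ times along this path. Lemma 1 applies to its level pieces, since the rectangle $W$ in that proof contains no pixel with positive defect. Hence all changes occur within distance $O(LK)$ of such a pixel. Positive defects are at least 1, so $\|z-y\|=O(L^2\alpha)\,\|\delta_\alpha z\|$. ∎

The degree can be kept exactly if an additive error is accepted. Let $\|\nabla x\|^2$ be the sum of the squared differences between adjacent pixels.

**Proposition 2:**

For fixed $\alpha\ge3$ and $\varepsilon>0$, one can compute in $O(N)$ operations a lomo-α image $y$ with

$$\|x-y\|^2\le(1+\varepsilon)\,d_\alpha(x)^2+\varepsilon\|\nabla x\|^2.$$

**Proof:**

Use shifted tiles of side $H>2\alpha$. On each side of each cut, let π move the α coordinates nearest to the cut to the farthest of them that lies in the image. Minimize $\|x-y\|$ over all shifts and all images that are lomo-α on each tile and satisfy $y=y\circ\pi$. This is done by enumeration, as above.

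These images are lomo-α, because a segment of length at most α that crosses a cut is constant on each side of it. One of them is $y^*\circ\pi$. Its squared error at a moved pixel $p$ is at most

$$2|x(p)-x(\pi p)|^2+2|x(\pi p)-y^*(\pi p)|^2.$$

A pixel is moved by less than α, and for at most $4\alpha$ of the $H$ shifts. Averaged over the shifts, the additional squared error is thus $O(\alpha^4/H)\,(d_\alpha(x)^2+\|\nabla x\|^2)$. Take $H$ large. ∎

For example, let $x$ be a square image with values in a fixed interval, plus independent Gaussian noise of fixed positive variance. With probability tending to 1, we have $\|\nabla x\|^2=O(N)$, and a fixed fraction of the triples in a maximal family of disjoint horizontal triples have defect at least 1. Then $d_\alpha(x)^2$ is of order $N$ by $(*)$. In this model Proposition 2 gives a $(1+\varepsilon)$-approximation at every degree α ≥ 3, with no loss of degree.

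In contrast with the one-dimensional case, exact regression is intractable.

**Theorem 3:**

For every fixed $\alpha\ge3$, it is NP-hard to decide whether $d_\alpha(x)^2\le B$, given an image $x$ with values 0 and 1 and a rational number $B$.

**Proof:**

Put $m=\alpha-1$. We use two kinds of rectangles, called *items*. A *bar* has one side of length $m-1$ and the other of length $m$ or $m+1$. A *hub* has both sides of length $m-1$.

The *frame* $I^+$ of an item $I$ is obtained by extending each dimension of length $m-1$ by one pixel at both ends. A *completion* extends each such dimension at one end only, and we say that the item *points* that way. Let $\rho_I=(m-1)/m$ for a bar and $\rho_I=(m-1)^2/m^2$ for a hub. A completion then has $|I|/\rho_I$ pixels.

Our frames will avoid the border, and will be separated by at least $m-1$ pixels in any row or column that they share. Two completions *clash* if some row or column has a gap of exactly $m-1$ pixels between them. Let $x$ be the indicator of the union $X$ of the items, and let $B=\sum_I|I|(1-\rho_I)$.

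*We claim that $d_\alpha(x)^2\le B$ exactly when the items have completions without clashes.*

Given such completions, put $y=\rho_I$ on the completion of $I$ and $y=0$ elsewhere. All interior constant runs have length at least $m$, so $y$ is lomo-α. Its squared error is $B$.

Conversely, let $y$ be lomo-α and let $Y=Y_\lambda=\{y>\lambda\}$. If $Y$ meets the inner $m-1$ pixels of a segment of length $m+1$, it contains an endpoint of that segment. Applying this across a bar, or to the rows and then the columns of the frame of a hub, gives $|Y\cap I|\le\rho_I|Y\cap I^+|$. For $\lambda>0$ it follows that

$$|Y\cap X|-\lambda|Y|\le\sum_I|Y\cap I|\,(1-\lambda/\rho_I)\le\sum_I|I|\,(1-\lambda/\rho_I)_+ .$$

Therefore

$$\|x-y\|^2\ge\|x-y_+\|^2=|X|-2\int_0^\infty\big(|Y_\lambda\cap X|-\lambda|Y_\lambda|\big)\,d\lambda\ge B.$$

If equality holds, the previous display is an equality for some $0<\lambda<\min\rho_I$. Then $Y$ contains $X$, lies in the frames, and has exactly $|I|/\rho_I$ pixels in $I^+$. All its runs have length at least $m$. In the frame of a hub, this forces an $m\times m$ square. A bar receives one extra pixel in each cross section, and these lie on one side because the bar is shorter than $2m$. So $Y$ is a union of completions, and they cannot clash. This proves the claim.

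The layout is in the spirit of reductions for map labeling (10). We use two known results:

- Satisfiability is NP-complete for formulas with a planar incidence graph, two or three literals per clause, and at most three occurrences of each variable (11).
- A planar graph of maximum degree at most four has an orthogonal grid drawing of polynomial size, computable in polynomial time (12).

Draw the incidence graph in this way, enlarge the drawing by 5, and place the grid points $2m$ pixels apart. Call its vertices and bends *nodes*. Let $G=\{0,\dots,m-2\}$ and $E=\{-1,\dots,m-1\}$, in coordinates relative to a grid point.

At each interior grid point of a straight piece of an edge, put the bar $G\times E$ if the piece is horizontal, and $E\times G$ if it is vertical. Consecutive bars clash exactly when they point at each other. So, in the absence of clashes, at least one end bar of each piece points at its node, and either end bar can be the only one to do so.

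Each node has degree at most three. We describe it after rotating so that it has no east neighbor.

At a node other than a three-literal clause, put the bar $G\times E$. It clashes with its west neighbor exactly when they point at each other. Replace each north or south neighbor by $J\times G$, where $J=\{m-1,\dots,2m-2\}$ or $J=\{-m,\dots,-1\}$. Such a bar still shares a column with the next bar of its piece. It clashes with the node exactly when it points at the node and the node points east, for the first choice of $J$, or west, for the second.

We can thus divide the neighbors into two classes at will, and the node can avoid clashes exactly when all bars pointing at it belong to one class. At a variable, let the classes be the positive and the negative occurrences. At a bend or a two-literal clause, put one neighbor in each class.

At a three-literal clause put the hub $G\times G$, and replace only its north neighbor, using the first choice of $J$. A neighbor that points at the hub clashes with it in exactly these cases: the west neighbor if the hub points west, the south neighbor if it points south, and the north neighbor if it points both north and east. So the hub can avoid clashes unless all three neighbors point at it.

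No other pairs can clash. Completions without clashes therefore exist exactly when each clause can direct an edge toward one of its variables, with no variable receiving edges of both signs. This is satisfiability. ∎

## IV. CONCLUSION

For local monotonicity along rows and columns, exact Euclidean regression of images is NP-hard at every degree α ≥ 3. Its error can nevertheless be matched to within a factor 1+ε in linear time, for fixed parameters and all real-valued images, by an image of degree β whenever β ≥ 3 and α ≥ 49(β−1). The constants in the running time are very large, and the scheme is not proposed as a practical filter.

For large β, the least ratio α/β that permits a size-independent error bound lies between about 2 and 49. The obstruction in Proposition 1 stops at α = 2(β−1), the same length that appears in the one-dimensional theorem of (2). We do not know whether this is the true threshold. We also leave open whether a (1+ε)-approximation is possible for all images with no loss of degree, and what happens when diagonal segments are constrained as well.

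## REFERENCES

(1) A. Restrepo and A. C. Bovik, «Locally Monotonic Regression», *IEEE Trans. Signal Process.*, vol. 41, no. 9, pp. 2796-2810, 1993.

(2) R. de la Vega and A. Restrepo, «Efficient Computation of Locally Monotonic Regression», *IEEE Signal Process. Lett.*, vol. 3, no. 9, 1996.

(3) N. D. Sidiropoulos, «Fast Digital Locally Monotonic Regression», *IEEE Trans. Signal Process.*, vol. 45, no. 2, 1997.

(4) S. T. Acton and A. C. Bovik, «Nonlinear Image Estimation Using Piecewise and Local Image Models», *IEEE Trans. Image Process.*, vol. 7, no. 7, 1998.

(5) A. Restrepo and S. T. Acton, «2-D Binary Locally Monotonic Regression», *Proc. IEEE ICASSP*, 1999.

(6) S. T. Acton, «Locally Monotonic Diffusion», *IEEE Trans. Signal Process.*, vol. 48, no. 5, 2000.

(7) R. Anguelov, «LULU Operators and Locally Monotone Approximations», arXiv:math/0512307, 2005.

(8) D. S. Hochbaum and W. Maass, «Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI», *J. ACM*, vol. 32, no. 1, 1985.

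(9) B. S. Baker, «Approximation Algorithms for NP-Complete Problems on Planar Graphs», *J. ACM*, vol. 41, no. 1, 1994.

(10) M. Formann and F. Wagner, «A Packing Problem with Applications to Lettering of Maps», *Proc. 7th ACM Symp. Computational Geometry*, 1991.

(11) E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis, «The Complexity of Multiterminal Cuts», *SIAM J. Comput.*, vol. 23, no. 4, 1994.

(12) L. G. Valiant, «Universality Considerations in VLSI Circuits», *IEEE Trans. Comput.*, vol. C-30, no. 2, 1981.
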